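\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\DP}{\mathrm{DP}}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{The Price of the Second Watched Literal\\ in First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the experiments of Briefs et al., the first-order two-watched literal scheme almost always needs fewer clause instances than their dynamic programming baseline. We determine how much worse it can be when both algorithms make their best choices. The setting is one clause and one ground trail that yields no conflict and makes no instance of a literal true.
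For clauses with $2k+1$ literals and no factors, the scheme needs between $d$ and $d^k$ instances if the baseline needs $d$, and the exponent $k$ is optimal.
For clauses with $n$ literals whose trail length and baseline count are polynomial in $n$, the worst case for the scheme is $n^{\Theta(\log n)}$ without factors and $2^{\Theta(\sqrt{n\log n})}$ with factors.
The lower bounds hold for every choice of watched literals, on function-free clauses that propagate nothing.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clause with two different literals that are not false is neither a conflict nor a source of propagations. SAT solvers exploit this by watching two such literals~\cite{chaff}, and the second watch costs little. Bromberger et al.~\cite{paar} and Briefs et al.~\cite{twfo} lifted the idea to first-order clauses over a ground trail. Their calculus TWFO stores a new clause instance whenever a watched literal can be instantiated to a false literal, or the two watched literals can be unified. Now the second watch has a price, because the instances caused by \emph{both} watches must be stored and watched in turn.

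Briefs et al.\ compare TWFO with a dynamic programming baseline that selects one literal at a time. On their benchmarks TWFO almost always considers fewer instances, and it does best on long clauses. Their only bound on the number of instances comes from the termination proof and is of the order $2^n(|M|+1)^n$, for a clause of length $n$ and a trail $M$. Both algorithms leave a choice open: which literals to watch, and which literal to select. We ask how far TWFO can be improved by choosing well. Consider the clause
\[
P_1(x,y,u_1)\lor Q_1(x,y,v_1)\lor P_2(x,z,u_2)\lor Q_2(x,z,v_2)\lor Q_3(y,z,v_3).
\]
For every $m$ there is a trail of length $6m+1$ on which the baseline gets by with $3m+2$ instances, whereas every choice of watches leads to at least $m^2$ (Example~\ref{ex:five}).

We determine the worst case of this effect. Let $\DP$ and $\TW$ be the least numbers of instances that the baseline and TWFO need for a given clause and trail. We assume that there is no conflict and that no literal has a true instance. A clause is \emph{factor-free} if no two of its literals unify.
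\begin{enumerate}
\item Factor-free clauses of length $n\ge2$ satisfy $\DP\le\TW\le\DP^{\lfloor n/2\rfloor}$ (Theorem~\ref{thm:sandwich}). The exponent is optimal for every odd $n$, even if the baseline just selects a literal with the fewest matches (Theorem~\ref{thm:power}).
\item If $|M|$ and $\DP$ are polynomial in $n$, then the worst case of $\TW$ over factor-free clauses is $n^{\Theta(\log n)}$ (Corollary~\ref{cor:long}).
\item Under the same condition, the worst case over all clauses is $2^{\Theta(\sqrt{n\log n})}$ (Corollary~\ref{cor:long}).
\end{enumerate}
The lower bounds use only that the rules of TWFO have been applied exhaustively. They therefore cover incremental runs, and watches chosen with knowledge of the future trail. They do rely on the baseline selecting literals dynamically: against a fixed literal order there is no such loss (Lemma~\ref{lem:fixed}).

To our knowledge, no bounds on the best possible choice of first-order watches have been published. In the propositional case, Gent~\cite{gent} proved that a circular search for new watches is optimal in an amortized sense. Comparing search procedures by the nodes they visit follows Kondrak and van Beek~\cite{kvb}, and selecting by fewest matches is the fail-first rule of Haralick and Elliott~\cite{he}. The closest result we know in query complexity is by Benson et al.~\cite[Theorem~1.12]{benson}: a decision tree grows only polynomially if a constant number of queries may return ``unknown''. A watch is instead like a query whose answer may be delayed, and then the growth is superpolynomial. Our lower bounds are adversary arguments in the style of Pudl\'ak and Impagliazzo~\cite{pi}, applied to the principle that every finite acyclic graph has a sink~\cite{jpy}. The upper bounds for long clauses use heavy paths~\cite{st}, much as the rank of a decision tree is used in~\cite{eh}.

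Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} describes both algorithms. Section~\ref{sec:free} treats factor-free clauses, Section~\ref{sec:factors} gives the lower bound with factors, and Section~\ref{sec:upper} proves the matching upper bounds. Section~\ref{sec:discussion} relates the results to the experiments in~\cite{twfo}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We work in first-order logic without equality, over a signature with at least one constant. We write $[m]=\{1,\dots,m\}$, and $\log$ has base $2$. Throughout, $C=L_1\lor\dots\lor L_n$ is a clause with $n\ge2$, and $M$ is a \emph{trail}, a consistent sequence of ground literals. A literal is \emph{false} if its complement is in $M$, and \emph{open} otherwise. A \emph{match} of a literal $L$ is a substitution $\rho$ for the variables of $L$ such that $L\rho$ is false. A substitution $\sigma$ is \emph{active} if $C\sigma$ contains two different open literals. If all substitutions are active, then $C$ is not a conflict and propagates nothing.

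An \emph{equation} has the form $L_i\doteq L_j$, or $L_i\doteq G$ with $G$ a false literal. Each substitution computed by either algorithm is an idempotent most general solution of a set of equations. We make this solution unique by ordering the variables and, when two variables are unified, keeping the smaller. We write $\tau\le\sigma$ if $\sigma$ is an instance of $\tau$, that is, if $\sigma$ solves the equations of $\tau$. Two substitutions are \emph{compatible} if they have a common instance. In that case $\sigma\wedge\tau$ is the solution of the union of their equations. We use $\wedge$ in the same way for single equations.

As in the implementation of~\cite{twfo}, an instance $C\sigma$ is identified by $\sigma$. In our lower-bound examples $C\sigma$ determines $\sigma$, so comparing instances as clauses would not change those bounds.

\section{Counting Instances in Propagation \& Conflict Detection}

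We first describe the two algorithms and reduce TWFO to a combinatorial game. The bounds then follow in the order in which they were announced.

\subsection{Problem Statement}\label{sec:problem}

The baseline stops at a true literal and at the first conflict, whereas TWFO goes on creating instances. This gives uninteresting separations, which we exclude.

\begin{definition}[Clean Pair]
The pair $(C,M)$ is \emph{clean} if no literal of $C$ has an instance in $M$ and every instance of $C$ contains an open literal.
\end{definition}

\noindent All pairs considered below are clean.

\subsubsection{The Baseline}
On a clean pair, the function CheckClause of~\cite{twfo} generates the following tree. A \emph{call} is a triple $(I,K,\tau)$. Here $I\subseteq[n]$ is the set of unprocessed positions, $K$ is the position chosen for propagation or $\bot$, and $\tau$ is a substitution. The root is $([n],\bot,\id)$. A call with $I\ne\emptyset$ \emph{selects} any $j\in I$. With $I'=I\setminus\{j\}$, its children are
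\begin{itemize}
\item a \emph{match child} $(I',K,\tau\rho)$ for each match $\rho$ of $L_j\tau$;
\item the \emph{side child} $(I',j,\tau)$, if $K=\bot$;
\item the \emph{factor child} $(I',K,\tau\wedge(L_j\doteq L_K))$, if $K\neq\bot$ and $L_j\tau$, $L_K\tau$ unify.
\end{itemize}
Following the evaluation in~\cite{twfo}, we count the different substitutions in this tree. Let $\DP(C,M)$ be the minimum of this count over all selections.

Calls with $K=\bot$ are \emph{main calls}, and the others are \emph{side calls}. We write $\tau(v)$ for the substitution of a call $v$. In every call, each position outside $I$ is false under $\tau$ or carries the literal $L_K\tau$. By cleanliness, main calls have $I\ne\emptyset$.

Let $\tau(v)\le\sigma$. To \emph{advance $v$ under $\sigma$}, we repeat the following moves as long as possible, where $j$ is the position selected by $v$. If $L_j\sigma$ is false, move to the match child whose substitution is $\le\sigma$. Otherwise, if $v$ is a side call and $L_j\sigma=L_K\sigma$, move to the factor child. Both moves preserve $\tau(v)\le\sigma$. If $v$ is a main call or $\sigma$ is active, we stop at a call with $I\neq\emptyset$. Its selected literal is open under $\sigma$ and, for a side call, differs from $L_K\sigma$.

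Let $u(\sigma)$ be the main call obtained by advancing the root under $\sigma$. If $\sigma\le\sigma'$, then $u(\sigma')$ lies in the subtree of $u(\sigma)$.

\subsubsection{The Two-watched Literal Scheme}
TWFO stores a set of instances, starting with $C$ itself. Each instance has two watched literals, which are different unless all its literals are equal. On a clean pair, the three rules that create instances or move watches act as follows.
\begin{description}
\item[CreateInstance] applies a match of a watched literal. The new instance keeps the other watch if that literal is still open.
\item[FactorizeWatched] applies the most general unifier of the two watches, unless all literals become equal. The new instance keeps the unified literal as a watch if it is open.
\item[UpdateWatched] replaces a false watch by an unwatched open literal.
\end{description}
The first two rules apply only if the new instance is not yet stored. We call a watch that must be kept \emph{inherited}. The remaining watches of a new instance are open whenever possible, and the choice among open literals is free.

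A conflict-free state is \emph{saturated} if none of the three rules applies. The completeness result of~\cite{twfo} is stated for such states, and a reasonable run in their sense reaches one before each extension of the trail. Let $\TW(C,M)$ be the least number of instances of $C$ in a saturated state with trail $M$, over all runs. A run may start with the trail $M$ or build it incrementally.

The next lemma is all that our lower bounds use about the calculus.

\begin{lemma}[Closure]\label{lem:closure}
Let $(C,M)$ be clean, and let $S$ be the set of substitutions stored for $C$ in a saturated state with trail $M$. Then $\id\in S$, and every active $\sigma\in S$ has two different open watches $L,L'$ such that
\begin{enumerate}
\item $\sigma\rho\in S$ for every match $\rho$ of $L$ or of $L'$;
\item $\sigma\mu\in S$ if $L,L'$ have the most general unifier $\mu$ and $\sigma\mu$ is active.
\end{enumerate}
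\end{lemma}
\begin{proof}
If a watch of an active instance were false, some open literal would be unwatched and UpdateWatched would apply. If one of the listed substitutions were missing, CreateInstance or FactorizeWatched would apply.
\end{proof}

For upper bounds we describe the watches by a \emph{strategy}. A \emph{history} starts at $\id$ and ends as soon as its substitution is not active. At an active substitution, the strategy names two different open literals, one of which is the inherited watch if there is one. The choice may depend on the whole history. A \emph{step} then matches one of the two literals or unifies them. The strategy \emph{visits} all substitutions that occur in its histories.

\begin{lemma}[Strategies]\label{lem:strategy}
If $(C,M)$ is clean, then $\TW(C,M)$ is at most the number of substitutions visited by any strategy.
\end{lemma}
\begin{proof}
Start TWFO with the trail $M$. Label each instance by the history through which it is created, and give each active instance the watches that the strategy names for this history. An instance that is not active has just one open literal, up to repetition. By cleanliness this literal has no match, so it does not unify with a false literal either. Such an instance creates nothing. UpdateWatched never applies. Hence the run reaches a saturated state that stores only visited substitutions.
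\end{proof}

\subsection{Clauses without Factors}\label{sec:free}

Without factors, the baseline can always follow the watches. Conversely, the watches can follow the baseline, but each instance then combines several of its substitutions.

\begin{theorem}[Simulation]\label{thm:sandwich}
If $(C,M)$ is clean and $C$ is factor-free, then
\[
\DP(C,M)\le\TW(C,M)\le\DP(C,M)^{\lfloor n/2\rfloor}.
\]
\end{theorem}
\begin{proof}
For the first inequality, take $S$ as in Lemma~\ref{lem:closure}. We select so that every call $(I,K,\tau)$ has $\tau\in S$. If some position in $I$ is false, select it; the substitution does not change. Otherwise, if $\tau$ is active, both its watches lie in $I\cup\{K\}$, and we select one that lies in $I$. In the remaining case, a literal in $I$ is the only open literal and has no match. There are no factor children, so all substitutions lie in $S$.

For the second inequality, fix an optimal baseline tree. Our strategy watches the literals selected by two calls: the main call $u=u(\sigma)$ and a side call $v$. To \emph{reset} $v$ means to move it to the side child of $u$ and advance it. We reset $v$ at the start. After each step we advance both calls, and if the substitution is active and both select the same position, we reset $v$. The two watches are then different and open. A call does not advance while its literal is open, and a reset only removes a duplicate. So inherited watches are kept.

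Consider a history that reaches an active $\sigma$. The resets divide it into periods. Call a period \emph{productive} if some step in it matches the watch of $v$. Let there be $p$ productive periods. Let $u_i$ be the value of $u$ at the start of the $i$-th, and let $v_i$ be the last call to which $v$ advanced in it. Every step is followed by a move of $u$ or $v$ to the corresponding match child. Therefore
\[
\sigma=\tau(v_1)\wedge\dots\wedge\tau(v_p)\wedge\tau(u).
\]
If $p\ge1$ and $u=u_p$, the last term can be dropped, since $v_p$ lies below $u_p$. Let $r\in\{p,p+1\}$ be the number of terms that remain.

We count false positions. No call in the subtree of the side child of $u_i$ selects the same position as $u_i$, so $u$ must move before the next reset. Thus $u_1,\dots,u_p$ are different calls on the branch leading to $u$. Exactly $r-1$ of them differ from $u$, and the positions they select are false. At least $p$ positions have been matched as the watch of $v$. None of these is selected by some $u_i$, because the position selected by $u_i$ is open when the period starts and remains the watch of $u$ until it is false. So at least $p+r-1\ge2r-2$ positions are false. As $\sigma$ is active, $2r-2\le n-2$, and hence $r\le\lfloor n/2\rfloor$.

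If a visited $\sigma$ is not active, then $u(\sigma)$ selects its only open position. Advancing the side child of $u(\sigma)$ matches all other positions and reaches a call with substitution $\sigma$.

Every visited substitution is thus the $\wedge$ of $\lfloor n/2\rfloor$ substitutions of the tree, with repetitions allowed. Lemma~\ref{lem:strategy} gives the bound.
\end{proof}

\subsubsection{Token Clauses}
Both lower bounds describe a token that starts at station $1$ and must always be passed to a later station. There are $q\ge2$ stations, so this is impossible. Natural numbers serve as constants. For $0\le i\le q$ and $1\le j\le q$, let $x_{ij}$ be a variable if $1\le i<j$, the constant $1$ if $(i,j)=(0,1)$, and the constant $0$ otherwise. Station $j$ has two private variables $y_j,z_j$ and the tuple
\[
\bar x_j=(\underbrace{x_{0j},\dots,x_{qj}}_{\text{inputs}},\ \underbrace{x_{j1},\dots,x_{jq}}_{\text{outputs}}).
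\]
A tuple of this length is \emph{idle} if all its entries are $0$. It is \emph{busy with target $g$} if exactly one input and the $g$-th output are $1$ and all other entries are $0$. Under a substitution $\sigma$, we use the same words for station $j$ according to $\bar x_j\sigma$.

\begin{lemma}[Token]\label{lem:token}
If each of the stations $1,\dots,q-1$ is idle or busy, then one of them has target $q$, and station $q$ is neither idle nor busy.
\end{lemma}
\begin{proof}
Station $1$ is not idle. The last busy station among $1,\dots,q-1$ has a later target, which is not idle and must therefore be $q$. All outputs of station $q$ are the constant $0$.
\end{proof}

In our clauses, variables are only ever unified with constants or with variables of the same letter. Let $\sigma^0$ be $\sigma$ followed by the substitution that maps all remaining variables to $0$. The adversary keeps track of the holder $h$ of the token and a set $U$ of stations to which the token can still go.

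\begin{definition}[Configuration]
Let $U\subseteq\{h+1,\dots,q\}$. The variables $x_{ij},y_j,z_j$ with $i,j\in U\cup\{h\}$ are \emph{reserved}. A substitution $\sigma$ is an \emph{$(h,U)$-configuration} if
\begin{enumerate}
\item no reserved variable occurs in its domain or codomain;
\item under $\sigma^0$, one input of $h$ is $1$ and all other entries of $\bar x_h$ are $0$, the stations in $U$ are idle, and every other station is idle or busy with a target $\le h$.
\end{enumerate}
\end{definition}

\noindent The identity is a $(1,\{2,\dots,q\})$-configuration.

\begin{lemma}[Moves]\label{lem:moves}
Let $\sigma$ be an $(h,U)$-configuration.
\begin{enumerate}
\item A \emph{zero move} at $j\ne h$ binds the variables in $\bar x_j\sigma$ to $0$, and may bind variables among $y_j\sigma,z_j\sigma$ to constants. It yields an $(h,U\setminus\{j\})$-configuration.
\item Let $U\ne\emptyset$ and $g=\min U$. A \emph{pass} binds $x_{hg}$ to $1$ and the other variables in $\bar x_h\sigma$ to $0$, and may bind $y_h,z_h$ to constants. It yields a $(g,U\setminus\{g\})$-configuration in which $h$ is busy with target $g$.
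\end{enumerate}
\end{lemma}
\begin{proof}
Each newly bound variable belongs to the station concerned or lies in the codomain of $\sigma$. So it is not reserved afterwards. A zero move does not change $\sigma^0$ on any $x$-variable. A pass changes it only on $x_{hg}$, because $x_{hg}$ was reserved.
\end{proof}

\subsubsection{The Lower Bound}
Each station gets a literal $A_j$ that passes the token with few matches and a literal $B_j$ that does so with many. The baseline uses a $B$-literal only to get past the one literal it has set aside. The second watch has to pay at every station.

\begin{theorem}[Optimal Exponent]\label{thm:power}
For every $k\ge1$ there is a function-free, factor-free clause $C$ with $2k+1$ literals such that for every $m\ge1$ there is a trail $M$ of length at most $(2k+1)(k^2+1)2^km$ with the following properties:
\begin{enumerate}
\item $(C,M)$ is clean and every substitution is active.
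\item The baseline computes at most $k4^km$ substitutions if it always selects a literal with the fewest matches.
\item $\TW(C,M)\ge m^k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q=k+1$. The clause consists of $A_j=P_j(\bar x_j,z_j)$ for $j\le k$ and $B_j=Q_j(\bar x_j,y_j)$ for $j\le k+1$. The trail consists of the complements of the following instances of these literals:
\begin{center}
\begin{tabular}{c|l|l}
 & $\bar x_j$ idle & $\bar x_j$ busy with target $g$\\\hline
$A_j$ & $z_j\in[2^km]$ & $z_j=0$, provided $g\le k$\\
$B_j$ & $y_j\in[2^km]$ & $y_j\in[2^{k+1-g}m]$
\end{tabular}
\end{center}
Each $\bar x_j$ has at most $k^2$ busy instances, which gives the bound on $|M|$.

\medskip\noindent 1.
The clause is positive and the trail is negative. By Lemma~\ref{lem:token}, the $A$-literals cannot all be false, and neither can the $B$-literals.

\medskip\noindent 2.
We show by induction that each call has a path $1=p_0<\dots<p_r=h$ with the following property. The literals matched so far are one literal of each station $p_i$ with $i<r$, which is busy with target $p_{i+1}$. This literal is $A_{p_i}$, unless $A_{p_i}$ is the literal $L_K$ that has been set aside. For $h\le k$, the unprocessed literals then have these numbers of matches:
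\begin{center}
\begin{tabular}{l|l}
$A_h$ & $k-h$\\
$B_h$ & $(2^{k+1-h}-1)m$\\
$B_{p_i}$ with $i<r$ & $2^{k+1-p_{i+1}}m\ge 2^{k+1-h}m$\\
a literal of a station off the path & at least $2^km$
\end{tabular}
\end{center}
The last line holds because a station off the path can still be made idle. So the baseline selects $A_h$, unless it has just set $A_h$ aside, in which case it selects $B_h$. Both choices preserve the property. If $h=k+1$, the call is a side call, $B_{k+1}$ has no match, and the branch ends.

A substitution is determined by the path, the station at which a $B$-literal was matched (if any), and the value of its $y$-variable. There are at most $2^k(1+k2^{k-1}m)\le k4^km$ possibilities.

\medskip\noindent 3.
Take $S$ as in Lemma~\ref{lem:closure}. We claim that every $(h,U)$-configuration $\sigma\in S$ has at least $m^{|U|}$ instances in $S$. For $\sigma=\id$ this is the statement. We use induction on the number of open literals. The claim is trivial for $U=\emptyset$, so let $U\ne\emptyset$, and thus $h\le k$.

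One of the two watches of $\sigma$ is not $A_h\sigma$. Let it belong to station $j$. Its private variable is unbound, since only a match of this literal can bind it.
\begin{itemize}
\item If $j\notin U\cup\{h\}$, then under $\sigma^0$ station $j$ is idle or busy with a target $\le k$. So some zero move at $j$ is a match, and $U$ does not change.
\item If $j\in U$, then a zero move at $j$ is a match for each value in $[m]$ of the private variable.
\item If $j=h$, the watch is $B_h\sigma$. A pass is a match for each value in $[m]$ of $y_h$.
\end{itemize}
In the first case the induction hypothesis gives the claim directly. In the other two, $S$ contains $m$ pairwise incompatible configurations that are instances of $\sigma$, and each has at least $m^{|U|-1}$ instances in $S$.
\end{proof}

For fixed $k$ and growing $m$ we have $|M|=O(m)$, $\DP=O(m)$ and $\TW\ge m^k$. So the exponent in Theorem~\ref{thm:sandwich} cannot be lowered for $n=2k+1$.

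\begin{example}\label{ex:five}
The clause in the introduction is the case $k=2$ without its constant arguments. Part~3 of the proof uses only private values in $\{0\}\cup[m]$. So $\TW\ge m^2$ holds already for the trail that contains $\neg P_1(1,0,0)$ and, for all $c\in[m]$,
\begin{gather*}
\neg Q_1(1,0,c),\quad \neg Q_1(0,1,c),\quad \neg P_2(0,0,c),\\
\neg Q_2(0,0,c),\quad \neg Q_2(1,1,c),\quad \neg Q_3(0,0,c).
\end{gather*}
The main calls select $P_1$, with one match, and $P_2$, with none. Their side children select $Q_1$, with $2m$ matches, and $Q_2$, with $m$ matches. After each of these, $P_2$ or $Q_3$ has no match. Together with the identity this makes $3m+2$ substitutions.
\end{example}

\subsection{Clauses with Factors}\label{sec:factors}

We now give all $A$-literals the same predicate. Watching two of them is then costly even if each has only one match, because the stored instances record which literals were matched and which were unified. A strategy can either accept this for $t$ steps, at a cost of $2^t$, or pay for a literal with many matches at least every $t$ steps. Balancing the two costs gives the square root.

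\begin{theorem}[Lower Bound with Factors]\label{thm:factors}
For every $q\ge2$ there is a function-free clean pair $(C,M)$ with $n=2q$ literals such that every substitution is active, $|M|\le 4q^5$, $\DP(C,M)\le q^3$, and
\[
\TW(C,M)\ge 2^{\Omega(\sqrt{q\log q})}.
\]
\end{theorem}
\begin{proof}
The clause consists of $A_j=P(\bar x_j,z_j)$ and $B_j=Q_j(\bar x_j,z_j,y_j)$ for $j\in[q]$. The trail contains $\neg P(\bar a,b)$ if $\bar a$ is idle and $b=0$, or if $\bar a$ is busy and $b\in[q]$. For the same pairs $(\bar a,b)$ and all $j,c\in[q]$, it contains $\neg Q_j(\bar a,b,c)$. Thus $|M|=(q^3+q^2+1)(q^2+1)\le4q^5$. By Lemma~\ref{lem:token}, every instance has an open $A$-literal and an open $B$-literal. Write $P^0$ for the false literal $P(0,\dots,0)$.

\medskip\noindent\emph{The baseline.}
The main calls select $A_q,A_{q-1},\dots,A_1$. When $A_j$ is selected, its outputs are already $0$. So its only false instance is $P^0$ if $j>1$, and it has none if $j=1$. The side child that sets $A_j$ aside selects $B_j$. There are at most $q$ matches, and each turns $A_j$ into $P^0$. Below them we select $A_{j-1},\dots,A_1$. Each time the match child and the factor child coincide, and $A_1$ has neither. The total is at most $q+\sum_{j}q(j-1)\le q^3$ substitutions.

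\medskip\noindent\emph{Invariants.}
Take $S$ as in Lemma~\ref{lem:closure}. Every $\sigma$ reached from $\id$ by matching or unifying open literals has the following properties. The literal $B_j\sigma$ is open iff $y_j$ is unbound. The literal $A_j\sigma$ is open iff its last argument $z_j\sigma$ is a variable. Two open $A$-literals are equal iff their last arguments are equal. Indeed, a $z$-variable is bound to a constant only by a match of some $A_j$ or $B_j$, which makes $A_j$ and all its copies false. Two $z$-variables are identified only by unifying their $A$-literals.

Call such a $\sigma\in S$ \emph{good} if it is an $(h,U)$-configuration and $A_j\sigma^0=P^0$ for every open $A_j\sigma$ with $j\ne h$. The identity is good. The open literals $A_j\sigma$ with $j\neq h$ are \emph{cheap}, and all other open literals are \emph{expensive}.

\medskip\noindent\emph{Expensive steps.}
Suppose a good $\sigma$ with $U\ne\emptyset$ has an expensive watch. If it is $B_j\sigma$ with $j\ne h$, then $A_j\sigma^0$ is false. So the zero move at $j$ that binds $z_j\sigma$ to $0$, if it is a variable, is a match for each value of $y_j$ in $[q]$. If the watch is $A_h\sigma$ or $B_h\sigma$, then a pass is a match for each value of $z_h$ in $[q]$, where we put $y_h=1$ for $B_h$. It makes $A_h$ false, and it changes $A_i\sigma^0$ only for the old and the new holder. In both cases we obtain $q$ pairwise incompatible good instances of $\sigma$, and $U$ loses at most one element.

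\medskip\noindent\emph{Cheap steps.}
Suppose both watches $A_i\sigma$, $A_j\sigma$ are cheap. We can match either of them with $P^0$, which is a zero move. We can also unify them. Mapping all variables to $0$ is a unifier, so the most general unifier $\mu$ exists and $(\sigma\mu)^0=\sigma^0$. It involves only variables of the two watches, and these are not reserved for $(h,U\setminus\{i,j\})$. Each of the three \emph{cheap steps} therefore leads to a good substitution, and $U$ loses at most two elements.

\medskip\noindent\emph{Long sequences of cheap steps.}
Let $t\ge1$ and assume $|S|<2^t$. We show that from every good $\sigma$, fewer than $t$ cheap steps lead to a substitution with an expensive watch. Suppose not. Let $V$ be the set of last arguments of the cheap literals of $C\sigma$. Colour each variable in $V$ red or blue, independently and uniformly. Now take $t$ cheap steps: if a watch has a red last argument, match the first such watch, and otherwise unify the watches. Let $\sigma'\in S$ be the result.

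A variable of $V$ that $\sigma'$ binds to $0$ is red. A variable of $V$ whose image is a variable shared with another member of $V$ is blue. Each step reduces the number of different variables among the images of $V$ by one. So at least $t$ members of $V$ are of one of these two kinds, and $\sigma'$ determines their colours. Any given $\sigma'$ is therefore reached with probability at most $2^{-t}$. This contradicts $|S|<2^t$.

\medskip\noindent\emph{Counting.}
Still assume $|S|<2^t$. From a good substitution with $|U|\ge2t$, fewer than $t$ cheap steps and one expensive step give $q$ pairwise incompatible good instances, and $U$ loses fewer than $2t$ elements. By induction on $r$, a good substitution with $|U|\ge2tr$ has at least $q^r$ instances in $S$. Applying this to the identity shows that, for every $t\geq 1$,
\[
|S|\ge\min\bigl\{2^t,\ q^{\lfloor (q-1)/(2t)\rfloor}\bigr\}.
\]
Take $t=\lceil\sqrt{q\log q}\,\rceil$.
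\end{proof}

\subsection{Upper Bounds for Long Clauses}\label{sec:upper}

One strategy shows that both constructions are optimal for long clauses. Fix a clean pair and an optimal baseline tree, and let
\[
s=n+|M|+\DP(C,M).
\]
The \emph{size} $|u|$ of a main call $u$ is the number of main calls in its subtree. Different matches of a literal are incompatible, so main calls with equal substitutions lie on one branch. Hence the root has size at most $n\cdot\DP(C,M)\le s^2$.

\subsubsection{Two Procedures}
Call a set of equations \emph{small} if it consists of the equations of one baseline substitution and at most two more. Up to equivalence there are $s^{O(1)}$ small sets.

The procedure \emph{Hold}$(i)$ starts when $L_i$ is open and no other literal is inherited. It uses a call $v$, initially the root. Before each step it advances $v$ under the current $\sigma$. If $v$ is then a main call whose selected literal equals $L_i$ under $\sigma$, it moves $v$ to the side child and advances again. It watches $L_i\sigma$ and the literal selected by $v$, and it stops when $L_i$ is false.

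\begin{lemma}[Hold]\label{lem:hold}
Hold$(i)$ names legal watches. If it starts at $\sigma_0$, every substitution it visits is $\sigma_0\wedge E$ for a small set $E$.
\end{lemma}
\begin{proof}
Once $v$ is a side call, $L_K\sigma=L_i\sigma$. So the two watches are always open and different. Until the procedure stops, the inherited watch is $L_i\sigma$. Before each step we have
\[
\sigma=\sigma_0\wedge\tau(v)\wedge(L_i\doteq L_K),
\]
where the last equation is omitted for a main call. To see this, note that $\sigma$ solves all these equations. Conversely, a step that leaves $L_i$ open is recorded by the next move of $v$: a match by the match child, and a unification by the side child or the factor child. The last step adds one more equation.
\end{proof}

The procedure \emph{Walk} is given a list of positions. It watches the first open literal of the list and the first open literal that differs from it. Suppose the second watch has index $b$ in the list. Every earlier literal is false or equal to the first watch. Hence:
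\begin{quote}
$(*)$\quad After the step, every literal with index $\le b$ is false or equal to the inherited watch.
\end{quote}
In particular, an inherited watch is the first open literal of the list, so Walk keeps it.

\subsubsection{The Strategy}
The strategy has two parameters, an integer $t\ge1$ and a real number $R\ge2$. It proceeds in rounds. A round starts with a substitution $\sigma_0$ and possibly an inherited watch, and it has three stages.

\medskip\noindent\textbf{Stage 1.}
If $L_i$ is inherited, run Hold$(i)$, but stop as soon as $L_i$ is false or equals the literal selected by $u(\sigma)$. Let $\sigma_1$ be the result; without an inherited watch, $\sigma_1=\sigma_0$. During this stage the second watch is the literal selected by $u(\sigma)$. So an inherited watch at $\sigma_1$ is the literal selected by $u_1:=u(\sigma_1)$.

\medskip\noindent\textbf{Stage 2.}
Call a main call \emph{viable} if its substitution is compatible with $\sigma_1$. Build a path $u_1,\dots,u_\ell$ by repeatedly moving to a largest viable child. Stop at the first $u_\ell$ such that
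\begin{enumerate}[label=(\alph*)]
\item $\ell=t$, or
\item $u_\ell$ has two viable children of size greater than $|u_1|/R$, or
\item $u_\ell$ has no viable child.
\end{enumerate}
The \emph{block} is the list $H_1,\dots,H_\ell$ of literals of $C$ selected by these calls. Fix a ground common instance $\theta$ of $\sigma_1$ and $\tau(u_\ell)$. We break ties so that the block and $\theta$ depend only on $\sigma_1$. A substitution $\sigma$ is \emph{on course} if $\sigma\le\theta$. Run Walk on the block as long as $\sigma$ is on course and the block has two different open literals. Let $\sigma_2$ be the result.

\medskip\noindent\textbf{Stage 3.}
If $\sigma_2$ is on course, the block has at most one open literal up to repetition; run Hold on it if it exists. If $\sigma_2$ is off course, run Hold on the inherited watch if there is one. Let $\sigma_3$ be the result.

\medskip\noindent
An inherited watch at $\sigma_1$ is $H_1\sigma_1$, and an inherited watch at $\sigma_2$ is an open literal of the block. So the transitions between the stages are legal. A finished round is \emph{complete} if all of $H_1\sigma_3,\dots,H_\ell\sigma_3$ are false and $H_a\sigma_3=H_a\theta$ for all $a<\ell$. Otherwise it is \emph{short}.

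\begin{lemma}[Progress]\label{lem:progress}
A history contains at most $\alpha=2\log s/\log R$ short rounds and at most $\beta=n/t+2R\ln s$ complete rounds.
\end{lemma}
\begin{proof}
We first show that a short round has an index $a<\ell$ such that $H_1\sigma_3,\dots,H_a\sigma_3$ are false and $H_a\sigma_3\ne H_a\theta$. This is immediate if the whole block is false. Otherwise $\sigma_2$ is off course. Let $b$ be the index of the second watch in the last step of Walk. By $(*)$ and Stage~3, $H_1\sigma_3,\dots,H_b\sigma_3$ are false, so $b<\ell$. That last step added an equation on $H_1,\dots,H_b$ which $\sigma_3$ solves and $\theta$ does not. So $\sigma_3$ and $\theta$ differ on one of these literals.

Take the least such $a$. Then $u(\sigma_3)$ lies in the subtree of a child of $u_a$ other than $u_{a+1}$. This child is viable, as its substitution and $\sigma_1$ are both $\le\sigma_3$. It is no larger than $u_{a+1}$, and (b) failed at $u_a$. So its size is at most $|u_1|/R$. The size of $u(\sigma)$ never increases and stays between $1$ and $s^2$, which gives the bound $\alpha$.

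After a complete round, $u(\sigma_3)$ lies in the subtree of a viable child of $u_\ell$. So the path stopped because of (a) or (b). In case (a) the depth of $u(\sigma)$ has grown by at least $t$, which happens at most $n/t$ times. In case (b) at least one of the two large children has been left behind, so $|u(\sigma_3)|\le(1-1/R)|u_1|$. This happens at most $R\ln s^2$ times.
\end{proof}

The next lemma is the reason for Stage~3. Once the whole block is false, the instance no longer records which literals Walk unified.

\begin{lemma}[Branching]\label{lem:branching}
Let $Z=3^t$. If $C$ is factor-free, we may take $Z=(n+1)^2$ instead. From a given start, a round visits at most $Z\cdot s^{O(1)}$ substitutions, and its complete executions end in at most $s^{O(1)}$ different substitutions.
\end{lemma}
\begin{proof}
Stage~1 visits $s^{O(1)}$ substitutions by Lemma~\ref{lem:hold}. Fix $\sigma_1$. We show that Stage~2 visits at most $Z$ substitutions on course. Each watch has at most one match that agrees with $\theta$, so at most three steps from any substitution stay on course. Each step reduces the number of different open literals in the block, so Walk takes fewer than $t$ steps. This gives the bound $3^t$.

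Now let $C$ be factor-free and $\sigma$ on course. Let $a,b$ be the first two open indices of the block, with $\ell+1$ for a missing one. All steps of Walk so far matched literals with an index below $b$ and different from $a$. All literals with such an index are false, hence ground, and so agree with $\theta$. Therefore
\[
\sigma=\sigma_1\wedge\bigwedge_{c<b,\ c\ne a}(H_c\doteq H_c\theta),
\]
and $(a,b)$ determines $\sigma$. This gives the bound $(n+1)^2$.

Each substitution on course admits at most $2|M|+1$ steps. By Lemma~\ref{lem:hold}, Stage~3 contributes another factor $s^{O(1)}$. This proves the first claim.

In a complete round, $\sigma_3=\sigma_2\wedge E$ with $E$ small. The equations added by Walk concern only the block, so they follow from the equations $H_c\doteq H_c\sigma_3$ for $c\le\ell$. Hence
\[
\sigma_3=\sigma_1\wedge\bigwedge_{c<\ell}(H_c\doteq H_c\theta)\wedge(H_\ell\doteq G)\wedge E
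\]
for a false literal $G$. There are $s^{O(1)}$ choices for $\sigma_1$, $G$ and $E$.
\end{proof}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $(C,M)$ be clean and $s=n+|M|+\DP(C,M)$.
\begin{enumerate}
\item If $C$ is factor-free, then $\TW(C,M)\le s^{O(\log s)}$.
\item If $s\le n^c$, then $\TW(C,M)\le2^{O(\sqrt{n\log n})}$, where the constant depends only on $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
The start of a round is given by a substitution and one of at most $n+1$ possibilities for the inherited watch. By Lemma~\ref{lem:progress}, there are at most $2^{\alpha+\beta+1}$ sequences of the labels ``short'' and ``complete'' that can precede a round. By Lemma~\ref{lem:branching}, each sequence leads to at most $Z^\alpha s^{O(\alpha+\beta)}$ starts. With Lemma~\ref{lem:strategy} we obtain
\[
\TW(C,M)\le Z^{\alpha+1}\,s^{O(\alpha+\beta+1)}.
\]
For part~1 take $t=n$ and $R=2$. Then $Z\le s^2$ and $\alpha,\beta=O(\log s)$.

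For part~2 take $t=\lceil\sqrt{n\log n}\,\rceil$ and $R=2n^{1/4}$. Then $\alpha\le8c$ and $\beta=O(\sqrt{n/\log n})$. So both factors are $2^{O(\sqrt{n\log n})}$.
\end{proof}

\begin{corollary}[Long Clauses]\label{cor:long}
Fix $c\ge5$. Over all clean pairs with $n$ literals, $|M|\le n^c$ and $\DP(C,M)\le n^c$, the maximum of $\TW(C,M)$ is $2^{\Theta(\sqrt{n\log n})}$. Over those pairs in which $C$ is factor-free, it is $n^{\Theta(\log n)}$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds let $n$ be large. Use Theorem~\ref{thm:factors} with $q=\lfloor n/2\rfloor$, and Theorem~\ref{thm:power} with $k=\lfloor\log n\rfloor$ and $m=n$. Pad the clause to length $n$ with fresh propositional literals, and add their complements to the trail. These literals are not watched in a saturated state. The baseline can keep its previous selections, since every branch ends at a side call whose selected literal yields no child.
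\end{proof}

\section{Discussion}\label{sec:discussion}

Our bounds are worst-case statements and do not contradict the measurements in~\cite{twfo}. Three points explain how they relate.

\paragraph{Literal Selection.}
The advantage of the baseline depends on dynamic selection.

\begin{lemma}[Fixed Order]\label{lem:fixed}
Let $(C,M)$ be clean. If the baseline computes $d$ substitutions when it processes the literals in one fixed order, then $\TW(C,M)\le d$.
\end{lemma}
\begin{proof}
Run Walk on the whole clause in this order. Let $\sigma$ be reached by a step whose second watch had index $b$. This index never decreases along a history, so $\sigma$ is the solution of equations on the first $b$ literals. By $(*)$, each of these literals is false or equal to the first open literal. Follow the baseline through the first $b$ positions. Take the match child given by $\sigma$ at false positions, the side child at the first open position, and the factor child at the other open positions. The substitution reached is $\le\sigma$ and solves all those equations, so it equals $\sigma$. Now apply Lemma~\ref{lem:strategy}.
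\end{proof}

\paragraph{Incremental Use.}
The inequality $\DP\le\TW$ concerns a single trail. Over many trails TWFO can gain by reusing instances, while the incremental baseline starts anew from the matcher $\rho$ of each added literal. This gain does not remove the separation of Theorem~\ref{thm:power}. There, the selection made at each call depends only on the path and on $K$, so it can be made without knowing the rest of the trail. Making the same selections from $\rho$, on any part of the trail, computes only substitutions $\rho\wedge\tau$ with $\tau$ from the tree in that proof. Building the whole trail in any order thus costs $O(m^2)$ substitutions for fixed $k$, against at least $m^k$ instances for TWFO.

\paragraph{Factors.}
Briefs et al.\ observe that their speedup is largest on clauses with few factors. Corollary~\ref{cor:long} shows that factors also change the worst case. Note that $\DP$ counts substitutions. The tree in Theorem~\ref{thm:factors} contains repeated calls, and it is explored in polynomial time once calls with identical arguments are skipped.

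\section{Conclusion}\label{sec:conclusion}

No heuristic for choosing watches makes the first-order two-watched literal scheme polynomially competitive with its baseline, once the baseline selects literals dynamically. On clean pairs we have determined the loss. It is the $k$-th power for factor-free clauses of length $2k+1$. When the trail and the baseline count are polynomial in the clause length, the worst case is $n^{\Theta(\log n)}$ without factors and $2^{\Theta(\sqrt{n\log n})}$ with factors. Choosing between the two algorithms by clause length alone, as suggested in~\cite{twfo}, therefore carries no polynomial guarantee relative to the better of the two.

Three questions remain. For even $n\ge4$, our results place the optimal exponent between $n/2-1$ and $n/2$. The arity of the predicates in our examples grows with the number of stations, and we have not determined the worst case for bounded arity. Finally, the lower bounds count instances as TWFO stores them. They do not cover a calculus that identifies instances after deleting their false literals, so such sharing is one way in which the scheme might still be improved.

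\end{document}
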